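# Assortment Optimization for Mixed Logit Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies assortment optimization under the mixed logit model, in which utilities depend on product features and on a random vector of tastes. Approximation schemes are known for a constant number of customer types, and the general problem is hard to approximate within polynomial factors. Neither result decides the standard specification, where tastes are Gaussian, high dimensional and correlated. We give a polynomial-time approximation scheme for every mixing distribution under which each single utility has bounded exponential moments. The dimension, the correlations and the number of types are unrestricted. The scheme runs in time $n^{O(1/\epsilon)}$, allows a matroid or knapsack constraint, and extends to pricing and to robust optimization. Under Gap-ETH the exponent $1/\epsilon$ is optimal, even for Gaussian tastes.

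## 1. Introduction

Assortment optimization is the task of choosing which products to offer so as to maximize expected revenue. We consider it under the mixed logit model, a standard demand model in economics and marketing (Berry et al., 1995; McFadden & Train, 2000).

Each product $i\in[n]$ has a revenue $r_i$, an intercept $a_i$ and features $x_i\in\mathbb R^d$. A customer draws a taste vector $\theta$ from a *mixing distribution* and chooses by the logit rule. Given a family $\mathcal F$ of feasible assortments, the seller solves

$$\max_{S\in\mathcal F}\ \mathbb E_\theta\left[\frac{\sum_{i\in S}r_i\,e^{a_i+\theta^\top x_i}}{1+\sum_{i\in S}e^{a_i+\theta^\top x_i}}\right].$$

### 1.1 Assortment optimization under heterogeneous tastes

With one customer type the problem is solvable exactly, with or without a cardinality constraint (Talluri & van Ryzin, 2004; Rusmevichientong et al., 2010). With two types it is NP-hard (Rusmevichientong et al., 2014). With $m$ types there are approximation schemes whose running time is exponential in $m$ (Mittal & Schulz, 2013; Désir et al., 2022), and the same holds for pricing (van de Geer & den Boer, 2022). When $m$ is part of the input, a factor of $m^{1-\delta}$ is hard to achieve (Désir et al., 2022).

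For many types, or a continuum, earlier work takes three routes.

- The first settles for a fixed ratio. Examples are the guarantees for revenue-ordered assortments (Rusmevichientong et al., 2014; Berbeglia & Joret, 2020) and the factor $1-1/e$ that submodularity gives when all revenues are equal (Benati & Hansen, 2002; Dam et al., 2022).
- The second obtains approximation schemes by assuming independence across products (Aouad et al., 2019; Bowers et al., 2025). This excludes the correlations that shared tastes create.
- The third uses integer programming, with no polynomial time bound (e.g., Pham & Mai, 2024).

### 1.2 Hyperparametric models and covers

Kalimeris, Kaplun and Singer (2019) met a similar obstacle in robust influence maximization. They showed that when a continuum of models is generated in a *stable* way from features and a hyperparameter, sampling produces a polynomial-size cover, on which submodular optimization can take over.

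Mixed logit is a hyperparametric model in this sense. If tastes and features are bounded, a cover of the taste space leaves $O(1/\epsilon)^d$ types, and the schemes above then take time $n^{(1/\epsilon)^{O(d)}}$. This is polynomial only for fixed $d$, whereas a model with a random effect for each brand has $d$ growing with $n$. To our knowledge the following question has remained open, even for Gaussian utilities of variance one:

> *Does assortment optimization under mixed logit admit an approximation scheme when tastes are continuous, correlated and of arbitrary dimension?*

### 1.3 Main result

The answer is yes whenever each utility, taken on its own, has bounded exponential moments. We prove three results.

- A $(1-\epsilon)$-optimal assortment can be found from samples in time $n^{O(1/\epsilon)}$, under a matroid or knapsack constraint (Theorem 1). An approximation scheme for multi-product pricing follows (Corollary 2).
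- If a fixed number of mean tastes are also uncertain, the max-min problem has an approximation scheme that returns a single feasible assortment (Theorem 2).
- Under Gap-ETH, time $f(\epsilon)\,n^{o(1/\epsilon)}$ is impossible, and the running time must be exponential in the moment bound (Theorem 3).

Like Kalimeris et al., we pass from a sampled cover to tractable subproblems, but we cover a different object. An assortment enters the objective through two functions of $\theta$, a numerator and a denominator. We cover these functions by sampling *products*, which removes the dependence on $d$.

The sampling argument is Maurey's (Pisier, 1981), and enumerating sparse averages is a known algorithmic device (Lipton et al., 2003; Barman, 2015). The new ingredient is a quadratic lower bound on revenue attached to each element of the cover. It is concave, so it can be maximized, and submodular, so it can be rounded. Its error is of second order, which gives the optimal exponent.

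### 1.4 Paper organization

Section 2 defines the model. Section 3 builds the cover, and Section 4 turns it into an algorithm. Section 5 proves the lower bounds. Two routine proofs are in Appendix A.

## 2. Preliminaries

**The mixed logit model.** We use a form that does not mention the dimension. Product $i$ has revenue $r_i\ge0$ and weight $w_i\ge 0$. A customer is a random vector $Z\in(0,\infty)^n$, and

$$R(S)=\mathbb E\left[\frac{\sum_{i\in S}r_iw_iZ_i}{1+\sum_{i\in S}w_iZ_i}\right].$$

The model of Section 1 has $w_i=e^{a_i+\mathbb E[\theta]^\top x_i}$ and $Z_i=e^{(\theta-\mathbb E\theta)^\top x_i}$. The outside option has index $0$, with $w_0=Z_0=1$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $C$ denotes absolute constants.

**Stable models.** Our only distributional assumption concerns one product at a time.

**Definition 1.** A model is *$\kappa$-stable* if $\|Z_i\|_{12}\le\kappa$ and $\|1/Z_i\|_{12}\le\kappa$ for all $i$.

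Necessarily $\kappa\ge1$. Gaussian tastes with $\mathrm{Var}(\theta^\top x_i)\le\sigma^2$ for all $i$ are stable with $\kappa=e^{6\sigma^2}$. A finite mixture is $\kappa$-stable if the weight of each product varies by at most a factor $\kappa^2$ across types. The $r_i$ and $w_i$ may differ by arbitrarily large factors.

**Constraints.** The family $\mathcal F$ is either the set of bases of a matroid, or a knapsack $\{S:\sum_{i\in S}c_i\le 1\}$ with all $c_i>0$. Independent sets, and in particular the constraint $|S|\le K$, reduce to bases by adding products of weight zero. Let $P\subseteq[0,1]^n$ be the base polytope or the fractional knapsack polytope.

**Input.** The algorithm receives $r$, $w$, $\kappa$, the costs or a matroid oracle, and independent samples of $Z$. Running times omit factors polynomial in the bit length.

## 3. Covering the Model

This section replaces the mixing distribution by a finite one, and the exponentially many assortments by polynomially many sketches.

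### 3.1 Stability implies a finite model

Put $A_S=\sum_{i\in S}r_iw_i$ and $B_S=1+\sum_{i\in S}w_i$. If $A_S=0$ then $R(S)=0$. Otherwise

$$R(S)=\frac{A_S}{B_S}\,\mathbb E\frac{N_S}{D_S},\qquad N_S=\sum_{i\in S}\frac{r_iw_i}{A_S}Z_i,\qquad D_S=\sum_{i\in S\cup\{0\}}\frac{w_i}{B_S}Z_i .$$

Both $N_S$ and $D_S$ are convex combinations of $Z_0,\dots,Z_n$. Most of our analysis needs only the following consequence of stability:

$$\|Z_i\|_6\le\kappa\quad\text{and}\quad\|1/Z_i\|_6\le\kappa\quad\text{for all } i.\tag{1}$$

**Lemma 1.** *Under (1), every convex combination $X$ of $Z_0,\dots,Z_n$ has $\|X\|_6\le\kappa$ and $\|1/X\|_6\le\kappa$. Moreover $R(S)\ge\kappa^{-2}A_S/B_S$ for every $S$.*

*Proof.* The first claim follows from the convexity of $t^6$ and $t^{-6}$. By Jensen and Cauchy–Schwarz, $\mathbb E[N_S/D_S]\ge1/\mathbb E[D_S/N_S]\ge\kappa^{-2}$. ∎

The next lemma is proved in Appendix A.

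**Lemma 2.** *Draw $\mathrm{poly}(n,\kappa,1/\epsilon,1/\eta)$ customers from a $\kappa$-stable model. With probability at least $1-\eta$, their empirical distribution satisfies (1) with $2\kappa$ in place of $\kappa$, and gives every assortment $S$ a revenue in $(1\pm\epsilon)R(S)$.*

To treat the robust problem at the same time, we now fix $M\ge1$ explicit finite models that satisfy (1) and share $r$ and $w$. Their revenue functions are $R_1,\dots,R_M$. Theorem 1 uses only $M=1$.

### 3.2 Covering the assortments via sampling

Fix an integer $k\ge M$. For a multiset $I$ of $k$ indices from $\{0,\dots,n\}$, let $\bar Z_I=\frac1k\sum_{i\in I}Z_i$.

**Lemma 3.** *For every probability vector $\lambda$ on $\{0,\dots,n\}$ there is a multiset $I$ of size $k$ such that, in each of the $M$ models,*

$$\Big\|\bar Z_I-\sum_i\lambda_iZ_i\Big\|_6\le C\kappa M^{1/6}k^{-1/2}.$$

*Proof.* Draw $i_1,\dots,i_k$ independently from $\lambda$. For a fixed customer $Z$, the variables $X_t=Z_{i_t}-\sum_i\lambda_iZ_i$ are independent and centered, and $\mathbb E_IX_t^6\le64\sum_i\lambda_iZ_i^6$.

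Expand $\mathbb E_I(\sum_tX_t)^6$. A term vanishes unless each of its indices occurs at least twice. This leaves at most $Ck^3$ terms, each at most $\mathbb E_IX_1^6$ by Hölder's inequality. Averaging over $Z$ gives

$$\mathbb E_I\Big\|\bar Z_I-\sum_i\lambda_iZ_i\Big\|_6^6\le C\kappa^6/k^3 .$$

Sum over the models and take an $I$ that does no worse than the expectation. ∎

The cover also records two scales and the products that are too large to be rounded.

**Definition 2.** A *sketch* is a tuple $\omega=(A,B,H,I,J)$ in which

- $A>0$ has the form $r_iw_i(1+1/k)^t$ and $B\ge1$ has the form $w_j(1+1/k)^{t'}$, with $j\in\{0,\dots,n\}$ and integers $0\le t,t'\le\lceil2k\ln(n+1)\rceil$;
- $H\subseteq[n]$ has at most $2k$ elements;
- $I$ and $J$ are multisets of size $k$.

There are $(n+1)^{O(k)}$ sketches. Given a sketch, put $\alpha_i=r_iw_i/A$, $\beta_i=w_i/B$ and $s_i=\alpha_i+\beta_i$. Call product $i$ *large* if $s_i>1/k$. For $y\in[0,1]^n$ define

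$$N(y)=\sum_{i=1}^n\alpha_iy_iZ_i,\qquad D(y)=\beta_0+\sum_{i=1}^n\beta_iy_iZ_i,\qquad \hat N=\bar Z_I,\qquad\hat D=\bar Z_J.$$

For every sketch and every assortment,

$$R(S)=\frac AB\,\mathbb E\,\frac{N(\mathbf 1_S)}{D(\mathbf 1_S)}.\tag{2}$$

**Corollary 1.** *For every $S$ with $A_S>0$ there is a sketch that* fits *$S$, meaning that:*

1. $A_S\le A\le(1+1/k)A_S$ *and* $B_S\le B\le(1+1/k)B_S$;
2. *$H$ is the set of large products in $S$;*
3. *in every model, $\|N(\mathbf 1_S)-\hat N\|_6$ and $\|D(\mathbf 1_S)-\hat D\|_6$ are at most $C\kappa M^{1/6}k^{-1/2}$.*

*Proof.* Each of $A_S$ and $B_S$ is within a factor $n+1$ of its largest summand, so suitable $A$ and $B$ exist. Then $\sum_{i\in S}s_i\le2$, so $S$ has at most $2k$ large products. By Lemma 1, $N(\mathbf 1_S)=(A_S/A)N_S$ is within $\kappa/k$ of $N_S$ in $\|\cdot\|_6$, and likewise for $D$. Apply Lemma 3 to $N_S$ and to $D_S$. ∎

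## 4. Reducing Assortment Optimization to Concave Programs

Fix a sketch and a model. Write $\delta_N=N(y)-\hat N$ and $\delta_D=D(y)-\hat D$, and define the *surrogate*

$$\Phi(y)=\mathbb E\left[\frac{N(y)}{\hat D}-\frac{\hat N\,\delta_D}{\hat D^2}-\frac{\delta_N^2+\delta_D^2}{2\hat D^2}\right].$$

Its quadratic part is $-y^\top Qy$, where

$$Q_{ij}=(\alpha_i\alpha_j+\beta_i\beta_j)\,\mathbb E\frac{Z_iZ_j}{2\hat D^2}.$$

The matrix $Q$ is positive semidefinite and has nonnegative entries, so $\Phi$ is both concave and submodular. We write $\Phi_a$ for the surrogate of model $a$. All moment estimates below use Lemma 1 and Hölder's inequality with at most six factors.

**Lemma 4.** *For every sketch, model and assortment, $R(S)\ge\frac AB\Phi(\mathbf 1_S)$. If the sketch fits $S$, then also*

$$R(S)\le\frac AB\left(\Phi(\mathbf 1_S)+C\kappa^6M^{1/3}/k\right).$$

*Proof.* Abbreviate $N=N(\mathbf 1_S)$ and $D=D(\mathbf 1_S)$. Multiply the identity

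$$\frac1D=\frac1{\hat D}-\frac{\delta_D}{\hat D^2}+\frac{\delta_D^2}{\hat D^2D}$$

by $N=\hat N+\delta_N$ and subtract the integrand of $\Phi$. This gives

$$\mathbb E\frac ND-\Phi(\mathbf 1_S)=\mathbb E\left[\frac{(\delta_N-\delta_D)^2}{2\hat D^2}+\frac{N\delta_D^2}{\hat D^2D}\right].\tag{3}$$

The right side is nonnegative, so (2) yields the first claim.

Suppose that the sketch fits $S$. Then $\|N\|_6\le\kappa$, $\|1/\hat D\|_6\le\kappa$ and $\|1/D\|_6\le2\kappa$. Hence (3) is at most $4\kappa^4\max(\|\delta_N\|_6,\|\delta_D\|_6)^2$, and Corollary 1 gives the second claim. ∎

We maximize the surrogate over the polytope

$$P_\omega=\Big\{y\in P:\ \ y_i=1\text{ for }i\in H,\ \ y_i=0\text{ for large }i\notin H,\ \ \sum_{i=1}^ns_iy_i\le2\Big\}.$$

If $\omega$ fits a feasible assortment $S$, then $\mathbf 1_S\in P_\omega$.

**Lemma 5.** *Given $y\in P_\omega$, one can sample $S\in\mathcal F$ in polynomial time so that*

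$$\mathbb E\max_{a\le M}\big(\Phi_a(y)-\Phi_a(\mathbf 1_S)\big)\le\begin{cases}3\kappa^4/k&\text{if }M=1,\\ C\kappa^4\sqrt{M/k}&\text{in general.}\end{cases}$$

*Proof.* We first produce a random $Y\in P$ with $\mathbb EY=y$ and $\mathrm{Cov}(Y_i,Y_j)\le0$ for $i\ne j$.

For a matroid, swap rounding returns a random base whose indicator has these two properties (Chekuri et al., 2010).

For a knapsack, use pipage steps (Ageev & Sviridenko, 2004). While two coordinates $i,j$ are fractional, move along the line with direction $c_je_i-c_ie_j$ to one of its two endpoints in the cube, choosing the probabilities so that the step has mean zero. Each coordinate is a martingale. Each product of two distinct coordinates is concave along the line, so it is a supermartingale. At most one coordinate remains fractional at the end.

In both cases let $S=\{i:Y_i=1\}$. Large products have $y_i\in\{0,1\}$, and so $Y_i=y_i$ for them. Since $\mathrm{Var}\,Y_i\le y_i$,

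$$\sum_is_i^2\,\mathrm{Var}\,Y_i\le\frac1k\sum_is_iy_i\le\frac2k.\tag{4}$$

In each model,

$$\Phi(y)-\Phi(Y)=(Y-y)^\top Q(Y-y)-\nabla\Phi(y)^\top(Y-y),$$

where

$$\partial_i\Phi=\mathbb E\left[Z_i\left(\frac{\alpha_i}{\hat D}-\frac{\beta_i\hat N+\alpha_i\delta_N+\beta_i\delta_D}{\hat D^2}\right)\right].\tag{5}$$

*The quadratic term.* It is nonnegative. Because $Q_{ij}\ge0$ and the covariances are nonpositive, its mean is at most $\sum_iQ_{ii}\mathrm{Var}\,Y_i$. We have $Q_{ii}\le\kappa^4s_i^2/2$, so by (4) the mean is at most $\kappa^4/k$. The maximum over the models has mean at most $M\kappa^4/k\le\kappa^4\sqrt{M/k}$.

*The linear term.* It has mean zero, which is all we need when $M=1$. In general, on $P_\omega$ we have $\|\delta_N\|_6,\|\delta_D\|_6\le4\kappa$, so (5) gives $|\partial_i\Phi(y)|\le C\kappa^4s_i$. Split the gradient into its positive and negative parts and use the sign of the covariances on each. By (4), the linear term has variance at most $C\kappa^8/k$. Its largest absolute value over the models therefore has mean at most $C\kappa^4\sqrt{M/k}$.

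*The last fractional coordinate.* On the whole cube, $\delta_N\ge-\hat N$ and $\delta_D\ge-\hat D$. So (5) gives

$$\partial_i\Phi\le\mathbb E\big[Z_i(s_i/\hat D+\alpha_i\hat N/\hat D^2)\big]\le2\kappa^4s_i .$$

A fractional product is not large, so $\Phi(Y)-\Phi(\mathbf 1_S)\le2\kappa^4/k$.

Adding the three bounds proves the lemma. ∎

**The Cover-and-Round algorithm.** The algorithm tries every sketch.

> **Algorithm 1: Cover-and-Round**
>
> **Input:** $M$ finite models, the constraint $\mathcal F$, an integer $k\ge M$.
>
> 1. Start a list with any feasible assortment.
> 2. For each sketch $\omega$ with $P_\omega\neq\emptyset$:
>    - find $y\in P_\omega$ that maximizes $\min_a\Phi_a$ up to an additive $1/k$;
>    - round $y$ by Lemma 5 and add the result to the list.
> 3. **Output** the listed assortment $\hat S$ with the largest value of $\min_aR_a$.

The objective in step 2 is concave and explicitly given, and $P_\omega$ has a polynomial-time separation oracle. The ellipsoid method therefore solves each program in polynomial time (Grötschel et al., 1988). The total time is $(n+1)^{O(k)}$ times a polynomial in the size of the models.

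**Lemma 6.** *Let $\mathrm{OPT}=\max_{S\in\mathcal F}\min_aR_a(S)$. Take $k\ge C\kappa^8/\epsilon$ if $M=1$, and $k\ge C\kappa^{12}M/\epsilon^2$ in general. Then $\min_aR_a(\hat S)\ge(1-\epsilon)\mathrm{OPT}$ with probability at least $0.9$.*

*Proof.* We may assume $\mathrm{OPT}>0$. Let $S^*$ be optimal, and consider the iteration whose sketch fits $S^*$. Let $y$ and $S$ be its fractional and rounded solutions, and let $\zeta$ be the bound in Lemma 5.

Since $\mathbf 1_{S^*}\in P_\omega$, we have $\min_a\Phi_a(y)\ge\min_a\Phi_a(\mathbf 1_{S^*})-1/k$. Apply the first part of Lemma 4 to $S$ and the second part to $S^*$:

$$\mathbb E\big[\mathrm{OPT}-\min_aR_a(S)\big]\le\frac AB\left(\frac{C\kappa^6M^{1/3}}k+\frac1k+\zeta\right).$$

Lemma 1 holds in every model, so $A/B\le2A_{S^*}/B_{S^*}\le2\kappa^2\,\mathrm{OPT}$. With the stated $k$, the right side is at most $\epsilon\,\mathrm{OPT}/10$. The variable on the left is nonnegative because $S$ is feasible, and Markov's inequality completes the proof. ∎

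**Theorem 1.** *For every $\kappa$-stable mixed logit model and every matroid or knapsack constraint, a $(1-\epsilon)$-optimal assortment can be found with probability at least $2/3$ in time $n^{O(\kappa^8/\epsilon)}$, using $\mathrm{poly}(n,\kappa,1/\epsilon)$ samples.*

*Proof.* Apply Lemma 2 with $\eta=0.1$, and run Algorithm 1 on the empirical model with $M=1$. By Lemma 6, with probability at least $0.8$ the true revenue of the output is at least $(1-\epsilon)^2/(1+\epsilon)$ times the optimum. Rescale $\epsilon$. ∎

**Robust assortments.** Suppose now that the mean tastes are estimated with error. Product $i$ has a vector $b_i\in\mathbb R^{d'}$ with $\|b_i\|_1\le1$, and an unknown hyperparameter $\gamma\in[-L,L]^{d'}$ replaces $Z_i$ by $Z_ie^{\gamma^\top b_i}$. Let $R_\gamma$ be the resulting revenue.

Max-min objectives of this kind were solved for the unconstrained one-type model by Rusmevichientong and Topaloglu (2012), and treated heuristically for mixtures by Bertsimas and Mišić (2017). Here the hyperparameter cover of Kalimeris et al. applies directly, on top of our cover of the assortments.

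**Theorem 2.** *For fixed $\kappa$, $L$ and $d'$, in time $n^{O(\epsilon^{-d'-2})}$ one can find $\hat S\in\mathcal F$ such that, with probability at least $2/3$,*

$$\min_\gamma R_\gamma(\hat S)\ge(1-\epsilon)\max_{S\in\mathcal F}\min_\gamma R_\gamma(S).$$

*Proof.* Moving $\gamma$ by $\epsilon$ in $\ell_\infty$ changes each weight by a factor of at most $e^{\epsilon}$, and so changes each revenue by a factor of at most $e^{2\epsilon}$. We may therefore restrict $\gamma$ to a grid of $M=O(1+L/\epsilon)^{d'}$ points.

Each of these models is $\kappa e^L$-stable, and they share $r$ and $w$. Apply Lemma 2 to each with $\eta=1/(10M)$, then apply Lemma 6 and rescale $\epsilon$. ∎

**Pricing.** Suppose that product $i$ must be given a price $p_i\in[\underline p_i,\overline p_i]$, where $\underline p_i$ is at least its unit cost. Its weight is then $w_iZ_ie^{-\tau_i(p_i-\underline p_i)}$. The price sensitivities $\tau_i\ge0$ are random and may be correlated with each other and with $Z$.

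**Corollary 2.** *Suppose that $Z$ is $\kappa$-stable and $\tau_i(\overline p_i-\underline p_i)\le L$ for all $i$, with $\kappa$ and $L$ fixed. Then prices with $(1-\epsilon)$-optimal expected profit can be found with probability at least $2/3$ in time $(n/\epsilon)^{O(1/\epsilon)}$.*

The proof is in Appendix A.

## 5. Lower Bound

We now show that the exponent $1/\epsilon$ cannot be improved and that the moment bound cannot be dropped.

We assume the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017). By the standard linear-size reductions to bounded-degree Max-Cut (Papadimitriou & Yannakakis, 1991), it implies the following statement.

> There are constants $c>0$ and $\Delta$ for which no randomized algorithm solves this problem in time $O(2^{c\nu})$: given a graph $(V,E)$ with $\nu$ vertices and maximum degree at most $\Delta$, and a number $0\le h\le|E|$, distinguish a maximum cut of at least $h$ (YES) from one of at most $h-c\nu$ (NO).

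**Theorem 3.** *Assume Gap-ETH.*

*(a) No algorithm finds $(1-\epsilon)$-optimal assortments in time $f(\epsilon)\,n^{o(1/\epsilon)}$, for any function $f$. This holds even with a cardinality constraint, unit revenues, and Gaussian tastes with $\mathrm{Var}(\theta^\top x_i)\le6/5$.*

*(b) For some constant $\epsilon>0$, no algorithm finds them in time $2^{o(\kappa)}\mathrm{poly}(n)$ for $\kappa$-stable models with a partition matroid constraint.*

With unit revenues the objective is concave in the total offered weight, so the seller wants that weight to have small variance. In part (a) we arrange for cut edges to cancel variance. As is usual in parameterized lower bounds, each product encodes an assignment to a whole block of vertices.

*Proof of (a).* **Construction.** Let $K$ be a large constant multiple of $\Delta+1$, and assume $\nu\ge K$. Color the graph properly with $\Delta+1$ colors and split each color class evenly. This gives $K$ independent sets $V_1,\dots,V_K$, called *blocks*, each of size at most $b=\lceil(\Delta+1)\nu/K\rceil$. Put

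$$u=\Delta b\le\frac{2\Delta(\Delta+1)\nu}K,\qquad \rho=\min\left\{\frac15,\ \frac{c}{\Delta(\Delta+1)}\right\}.$$

There is a product $i=(g,\chi)$ for each block $g$ and each assignment $\chi\in\{\pm1\}^{V_g}$, so $n\le K2^b$. Define $v_i\in\mathbb R^E$ by $v_i(e)=\chi(a)/\sqrt u$ if $e$ has an endpoint $a\in V_g$, and $v_i(e)=0$ otherwise. Its Euclidean length is at most 1.

The feature vector $x_i$ has three parts: the indicator of block $g$, the vector $\sqrt\rho\,v_i$, and a private coordinate chosen so that $x_i^\top x_i=1+\rho$. Let $\theta$ be standard Gaussian, and set

$$Z_i=e^{\theta^\top x_i-(1+\rho)/2},\qquad w_i=1/K,\qquad r_i=1 .$$

The constraint is $|S|\le K$. Revenue increases with $S$, so we consider only $|S|=K$. Then $R(S)=\mathbb E[X/(1+X)]$, where $X=\frac1K\sum_{i\in S}Z_i$ has mean 1.

**The variance encodes the cut.** Let $n_g$ be the number of products of $S$ in block $g$, and let $\Lambda=\sum_gn_g^2\ge K$. Let $T(S)$ be the sum of $v_i^\top v_j$ over ordered pairs in $S$ from different blocks.

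Let $\Pi_{gg'}$ be the number of edges between blocks $g$ and $g'$, divided by $u$. The matrix $\Pi$ is symmetric with row sums at most 1, and $|v_i^\top v_j|\le\Pi_{gg'}$ for products in blocks $g\ne g'$.

Call $S$ a *transversal* if every $n_g$ equals 1. A transversal describes a cut, and

$$T(S)=\frac2u\big(|E|-2\,\mathrm{cut}(S)\big)\in[-K,K].$$

Let $T_{\min}$ be the least value of $T$ on transversals.

We have $K^2\,\mathrm{Var}X=\sum_{i,j\in S}(e^{x_i^\top x_j}-1)$. The terms are of three kinds.

- Each of the $K$ diagonal terms equals $\mu:=e^{1+\rho}-1$.
- Each of the $\Lambda-K$ other terms within a block is at least $e^{1-\rho}-1\ge1$.
- A term across blocks, with $t=v_i^\top v_j$, lies between $\rho t$ and $\rho t+\rho^2|t|$.

Thus every transversal satisfies

$$K^2\,\mathrm{Var}X\le K\mu+\rho T(S)+\rho^2K,\tag{6}$$

and every $S$ satisfies $K^2\,\mathrm{Var}X\ge K\mu+(\Lambda-K)+\rho T(S)$.

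To compare a general $S$ with a transversal, put $z_g=\max(n_g-1,0)$ and $z=\sum_gz_g$. Exactly $z$ blocks are missed by $S$, and $\Lambda-K=z+\sum_gz_g^2\ge2z$.

Deleting all but one product from each occupied block changes $T$ by at most $2z+\sum_{g,g'}z_g\Pi_{gg'}z_{g'}\le 2z+\sum_gz_g^2$. Filling the missed blocks then changes it by at most $2z$. Hence $T(S)\ge T_{\min}-\frac52(\Lambda-K)$. Since $\rho\le1/5$ and $\mu-\rho\ge1/2$, every $S$ satisfies

$$K^2\,\mathrm{Var}X\ \ge\ K\mu+\rho T_{\min}+\tfrac12(\Lambda-K)\ \ge\ \tfrac12\Lambda .\tag{7}$$

Define

$$W=\frac1{K^2}\Big(K\mu+\frac{2\rho}u(|E|-2h)+\rho^2K\Big)\le\frac3K .$$

In a YES instance, (6) gives an assortment with $\mathrm{Var}X\le W$. In a NO instance, (7) and $4c\nu/u\ge2\rho K$ give $\mathrm{Var}X\ge W+\rho^2/K$ for every assortment.

**Revenue is governed by the variance.** The Gaussian Poincaré inequality in $L^4$ states that $\|F-\mathbb EF\|_4\le C\,\|\,|\nabla F|\,\|_4$ for smooth functions $F$ of a standard Gaussian vector in any dimension (Pisier, 1986). Here

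$$|\nabla X|^2=K^{-2}\sum_{i,j\in S}Z_iZ_j\,x_i^\top x_j .$$

We have $\|Z_iZ_j\|_2\le C$ and $\sum_{i,j\in S}|x_i^\top x_j|\le(1+2\rho)\Lambda$. Together with (7), this yields

$$\|X-1\|_4^2\le C\Lambda/K^2\le C\,\mathrm{Var}X.\tag{8}$$

Since $\mathbb EX=1$, expanding $X/(1+X)$ around 1 gives two exact formulas:

$$\frac12-R(S)=\mathbb E\frac{(X-1)^2}{4(1+X)}=\frac{\mathrm{Var}X}8-\mathbb E\frac{(X-1)^3}{8(1+X)}.$$

By Cauchy–Schwarz, the middle expression is at least $\|X-1\|_1^2/8$. Hölder's inequality gives $\|X-1\|_2^3\le\|X-1\|_1\|X-1\|_4^2$. Using (8) in both formulas, we obtain an absolute constant $c_1>0$ with

$$\frac12-R(S)\ge c_1\mathrm{Var}X,\qquad\Big|\frac12-R(S)-\frac{\mathrm{Var}X}8\Big|\le C(\mathrm{Var}X)^{3/2}.\tag{9}$$

**The gap.** In a YES instance, (9) gives

$$\mathrm{OPT}\ge\frac12-\frac W8-O(K^{-3/2}).$$

In a NO instance, use the first inequality of (9) when $\mathrm{Var}X\ge1/(c_1K)$, and the second otherwise. This gives

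$$\mathrm{OPT}\le\frac12-\frac W8-\frac{\rho^2}{8K}+O(K^{-3/2}).$$

For large $K$ the two bounds differ by at least $\epsilon:=\rho^2/(10K)$. A $(1-\epsilon)$-optimal assortment loses at most $\epsilon/2$, because $\mathrm{OPT}\le1/2$. Estimating its revenue by sampling therefore decides the instance.

Finally, $n=2^{O(\nu/K)}$. For a large enough constant $K$, a running time of $f(\epsilon)n^{o(1/\epsilon)}$ is $O(2^{c\nu})$, a contradiction. ∎

*Proof of (b).* Create products $(a,+)$ and $(a,-)$ for each vertex $a$, with unit weights and revenues, and require exactly one from each pair. A customer is a uniformly random pair consisting of an edge and a sign. Set $Z_i=\kappa$ if product $i$ has that sign and belongs to an endpoint of that edge, and $Z_i=1/\kappa$ otherwise. This model is $\kappa$-stable.

A customer who is offered a matching product buys with probability at least $1-1/\kappa$. Any other customer buys with probability at most $\nu/\kappa$. Hence $R(S)$ is within $\nu/\kappa$ of $(|E|+\mathrm{cut}(S))/(2|E|)$.

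With $\kappa=4\Delta\nu/c$, the optima of YES and NO instances differ by at least $c/(2\Delta)$. An algorithm with $\epsilon<c/(2\Delta)$ and time $2^{o(\kappa)}\mathrm{poly}(n)$ would decide the instance in time $2^{o(\nu)}$. ∎

## 6. Conclusion

Bounding the dispersion of each utility is enough to give mixed logit assortment optimization an approximation scheme, whatever the dimension or the correlations. Under Gap-ETH its complexity is then $n^{\Theta(1/\epsilon)}$.

The result classifies the problem and is not yet a practical algorithm, since the factor $\kappa^8$ in the exponent is large. Our lower bound also uses a constraint, so a faster scheme may exist for unconstrained assortments.

## A. Omitted Proofs

### A.1 Proof of Lemma 2

Draw $m$ customers. Each of the $2n$ variables $Z_i^{\pm6}$ has mean at most $\kappa^6$ and variance at most $\kappa^{12}$. By Chebyshev's inequality, all their empirical means are at most $2\kappa^6$, except with probability $2n/m$. This gives (1) with $2\kappa$.

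Each of the at most $2^n$ functions $N_S/D_S$ lies between $0$ and $F=(\max_iZ_i)(\max_i1/Z_i)$, where the maxima include $i=0$. By (1) and Hölder's inequality, $\|F\|_2\le(n+1)^{1/3}\kappa^2$. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\max_S\Big|\hat{\mathbb E}\frac{N_S}{D_S}-\mathbb E\frac{N_S}{D_S}\Big|\le C\|F\|_2\sqrt{n/m},$$

where $\hat{\mathbb E}$ is the empirical mean.

Take $m\ge C\kappa^8n^2/(\epsilon\eta)^2$. By Markov's inequality, the maximum is at most $\epsilon\kappa^{-2}$ except with probability $\eta/2$. Since $\mathbb E[N_S/D_S]\ge\kappa^{-2}$ by Lemma 1, every revenue has relative error at most $\epsilon$. ∎

### A.2 Proof of Corollary 2

Give each product $\lceil L/\epsilon\rceil+1$ equally spaced prices, including both endpoints of its interval. Round each optimal price up to this grid.

No margin decreases, and each weight is multiplied by a factor in $[e^{-\epsilon},1]$. For every customer, the numerator of the profit therefore shrinks by a factor of at most $e^\epsilon$, and the denominator does not grow. So the grid contains an $e^{-\epsilon}$-optimal price vector.

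Treat each pair of a product and a grid price as a separate product, whose revenue is its margin. The resulting model is $\kappa e^L$-stable, and the price vectors are the bases of a partition matroid. Apply Theorem 1 and rescale $\epsilon$. ∎
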